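# Shears and Fourier Rank: The Two-Layer Complexity of Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for high-dimensional PDEs are often justified by the principle that simple data produce simple solutions. For uniformly elliptic equations with Barron coefficients, Chen, Lu and Lu showed that two-layer networks of width $d^{O(\log(1/\varepsilon))}$ reach accuracy $\varepsilon$, and they asked for a depth separation for PDE solutions.

We bring to this question the triangular shears and rank obstruction that Dogariu and Bruna used for diffusion models. Writing the Laplacian in the coordinates of one residual block gives an equation with dimension-free data, arbitrarily close to $-\Delta u+u=\cos x_d$. Its solution needs two-layer width $d^{\Theta(\log(1/\varepsilon))}$, whatever the activations and weights, while three layers need only $O(d+\varepsilon^{-2})$ neurons.

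We then determine the worst case over periodic equations with ellipticity ratio $\kappa$ and data of Barron norm $B$. For small $\varepsilon$ and $B\ge\varepsilon^{-8}$, the width is $B^{\Theta(\min\{d,k_*\})}$, where $k_*$ is the classical iteration bound for conjugate gradients. For large $\kappa$, $k_*\asymp\sqrt\kappa\log(1/\varepsilon)$.

## 1 Introduction

A basic test case for neural PDE solvers is the equation
$$-\nabla\cdot(A\nabla u)+cu=f \tag{1}$$
in a large number $d$ of variables. Grid methods need exponentially many unknowns. One hopes to do better when $A,c,f$ are small two-layer networks or, more generally, have small Barron norm.

The standard way to prove this is to run an iterative solver in function space [4, 12, 13]. Preconditioned gradient descent reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, and each step multiplies the Barron norm by $\operatorname{poly}(d)$. The resulting width $d^{O(\kappa\log(1/\varepsilon))}$ is polynomial in $d$ for fixed $\varepsilon$, but not jointly in $d$ and $1/\varepsilon$. The argument does not tell us whether this loss belongs to the solver or to the solution, or whether another layer removes it. Chen, Lu and Lu [4, Section 4] pose depth separation for PDE solutions as an open direction.

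Dogariu and Bruna [6] met a similar situation in generative modeling. A triangular shear $(z,y)\mapsto(z,y+\Psi(z))$ can be cheap to implement with residual layers, and yet produce a measure whose scores along the Ornstein–Uhlenbeck flow are hard for shallow networks. Their proof averages out the sheared coordinate and finds a matrix of Hermite coefficients with high rank. Each neuron contributes only rank one to this matrix. We apply the shear to the operator instead of the measure.

### 1.1 Main results

We work with periodic data and measure errors on one period cell. The approximating networks need not be periodic.

**Depth separation.** Our first result concerns one explicit equation in each even dimension.

**Theorem 1 (Depth separation, informal).** *Fix $0<\delta\le1/10$. There is an equation (1) with $c=1$, $f=\cos x_d$ and $\|A-I\|_{\rm op}\le4\delta$, in which every entry of $A$ has Barron norm $O(1)$ and frequencies of size at most $4$, such that:*

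- ***(Theorem 3(i), (ii)).** For $\delta^{\sqrt d}\le\varepsilon\le\delta^{100}$, the least two-layer width achieving $H^1$ error $\varepsilon$ is $d^{\Theta_\delta(\log(1/\varepsilon))}$.*
- ***(Theorem 3(iii)).** A three-layer network with $O(d+\varepsilon^{-2})$ neurons achieves $H^1$ error $\varepsilon$.*

In words, at accuracy $1/d$ two layers need $d^{\Theta(\log d)}$ neurons and three layers need $O(d^2)$. The equation has analytic data, no boundary and almost no contrast, and it does not depend on $\varepsilon$.

**The exact exponent.** Our second result treats the whole class. Set
$$\vartheta:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad k_*:=\frac{\log(1/\varepsilon)}{\vartheta}. \tag{2}$$

**Theorem 2 (Two-layer complexity, informal).** *Consider equations with ellipticity ratio $\kappa>1$ and data of Barron norm at most $B$.*

- ***(Theorem 4).** For small $\varepsilon$ and $B\ge\varepsilon^{-8}$, the worst-case two-layer width is $B^{\Theta(\min\{d,k_*\})}$, with universal constants.*
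- ***(Corollary 1).** With $\kappa$, $B$ and $1/\varepsilon$ all polynomial in $d$, two layers can need $d^{\Omega(d)}$ neurons where three layers need $\operatorname{poly}(d)$.*

The two terms in the minimum come from a full Fourier grid and from Chebyshev iteration. Up to a constant in the exponent, no choice of ridge features beats the better of these two methods.

### 1.2 Related work

**Barron regularity for elliptic equations.** Marwah, Lipton and Risteski [13] simulated gradient descent by a deep network. Chen, Lu and Lu [4] obtained the two-layer bound on $\mathbb R^d$, and [12] treats nonlinear variational problems on the cube. Chen, Huang, Yang and Zhou [3] obtain dimension-free rates when the variable part of $A$ is small in a Barron norm. Theorem 1 shows that, in the periodic setting, smallness in operator norm does not suffice. The papers [7, 18] study whether solutions with Barron data belong to Barron space. We know of no earlier width lower bound matching the iterative upper bounds.

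**Depth separation.** Lower bounds against shallow networks for specially constructed targets appear in [2, 5, 8, 9, 17], and Safran [16] proves a depth hierarchy for ReLU networks. Our method follows [6, Theorem 4], which credits the Hermite rank bound to earlier work of Bruna. From [6] we take the shear, the averaging of auxiliary coordinates, and the observation that a nonlinear function of a normalized sum of independent features has high rank.

The recent paper [19] gives a rank-one matrix test for ridge functions under product distributions, and builds targets that this test detects. It is the closest relative of our Lemma 1. Our targets are dictated by an equation, so we bound the rank of the ordinary Fourier coefficient matrix.

**Upper bound techniques.** Chebyshev acceleration is classical [15]. Tracking the growth of rank along an iteration is a known tool for tensor approximation [11]. Our three-layer network comes from sampling a Feynman–Kac formula, as in [10].

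### 1.3 Statement of AI usage

This paper, including its proofs, was produced by an AI system. It has not been refereed.

## 2 Preliminaries

Let $Q_d=[0,2\pi]^d$ carry the uniform probability measure. We write $\|\cdot\|$ for its $L^2$ norm and $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$. For $\xi\in\mathbb Z^d$, let $\hat v(\xi)=\int_{Q_d}v\,e^{-i\xi\cdot x}$. "Periodic" means $2\pi$-periodic in each variable. Logarithms are natural.

### 2.1 Elliptic equations with Barron data

For periodic $g$, set
$$\|g\|_{\mathcal B}:=\sum_\xi(1+|\xi|)\,|\hat g(\xi)|,\qquad \|g\|_{H^{-1}}^2:=\sum_\xi\frac{|\hat g(\xi)|^2}{1+|\xi|^2}.$$
If $g$ is matrix-valued, $|\hat g(\xi)|$ is the operator norm. The Barron norm $\|\cdot\|_{\mathcal B}$ is submultiplicative.

**Definition 1.** The class $\mathcal P(d,\kappa,B)$ consists of real periodic data $(A,c,f)$, with $A$ symmetric, such that
$$I\preceq A\preceq\kappa I,\qquad 1\le c\le\kappa,\qquad \|f\|_{H^{-1}}\le1,\qquad \|A\|_{\mathcal B},\|c\|_{\mathcal B},\|f\|_{\mathcal B}\le B.$$

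By Lax–Milgram, (1) then has a unique periodic solution, and $\|u\|_{H^1}\le\|f\|_{H^{-1}}$.

### 2.2 Shallow networks

**Definition 2.** Let $\mathcal R_m$ be the set of functions $\sum_{i=1}^m\sigma_i(\theta_i\cdot x)$ with $\theta_i\in\mathbb R^d$ and $\sigma_i$ locally Lipschitz. Let $W(u,\varepsilon)$ be the least $m$ for which some $v\in\mathcal R_m$ has $\|u-v\|_{H^1}\le\varepsilon$. Let $W(d,\kappa,B,\varepsilon)$ be the supremum of $W(u,\varepsilon)$ over solutions with data in $\mathcal P(d,\kappa,B)$.

Each neuron may have its own activation, and no weight is bounded.

We use Maurey's lemma [1, Lemma 1] in the following form. Suppose $\phi=\int\psi\,d\nu(\psi)$ in a Hilbert space and $\int\|\psi\|\,d|\nu|\le R$. Then some linear combination of $m$ of the $\psi$'s lies within $R/\sqrt m$ of $\phi$.

## 3 Fourier Rank

The Hermite argument of [6] rests on rotation invariance, which the cube lacks. The following substitute loses only a factor linear in the dimension and the bandwidth.

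**Lemma 1 (Fourier rank of a ridge function).** *Let $\sigma$ be locally bounded and Borel, and let $\theta\in\mathbb R^n$, $\theta'\in\mathbb R^{d-n}$ and $D\in\mathbb N$. The functions*
$$x''\mapsto\int_{Q_n}\sigma(\theta\cdot x+\theta'\cdot x'')\,e^{-i\xi\cdot x}\,dx,\qquad \xi\in\mathbb Z^n,\ |\xi|_\infty\le D,$$
*span a space of dimension at most $2Dn+1$.*

*Proof.* Let $\nu_\xi$ be the image of the complex measure $e^{-i\xi\cdot x}dx$ on $Q_n$ under $x\mapsto\theta\cdot x$. The function above equals $\int\sigma(s+\theta'\cdot x'')\,d\nu_\xi(s)$, so it suffices to bound the dimension of the span of the $\nu_\xi$.

Let $J=\{j:\theta_j\ne0\}$. If $\xi_j\neq0$ for some $j\notin J$, then $\nu_\xi=0$. Otherwise, for all but finitely many real $\rho$,
$$\int e^{i\rho s}\,d\nu_\xi(s)=\prod_{j\in J}\frac{e^{2\pi i\rho\theta_j}-1}{2\pi i(\rho\theta_j-\xi_j)}
=q_\xi(\rho)\prod_{j\in J}\frac{e^{2\pi i\rho\theta_j}-1}{2\pi i\prod_{|l|\le D}(\rho\theta_j-l)},$$
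where $q_\xi$ is a polynomial of degree at most $2Dn$. The last product does not depend on $\xi$. A measure is determined by its Fourier transform, so the claim follows. ∎

In words, a neuron has $(2D+1)^n$ rows of Fourier coefficients, and at most $2Dn+1$ of them are independent. We apply this to targets whose coefficient matrix becomes diagonal after averaging.

**Proposition 1 (Shallow lower bound via Fourier tails).** *Use coordinates $(x,x',y)\in Q_n\times Q_n\times Q_{d-2n}$. Let $\phi\in L^2(Q_d)$, and suppose there are $w$ with $\|w\|\le1$ and a periodic $U$ such that*
$$\int\phi(x,x',y)\,\overline{w(y)}\,dy=U(x+x').$$
*Let $v$ be a sum of $m$ ridge functions with locally bounded Borel profiles, and let $D\in\mathbb N$. Then there is $\Lambda\subset\mathbb Z^n$ with $|\Lambda|\le m(2Dn+1)$ and*
$$\sum_{|\xi|_\infty\le D,\ \xi\notin\Lambda}|\hat U(\xi)|^2\le\|\phi-v\|^2.$$

*Proof.* For $|\xi|_\infty,|\xi'|_\infty\le D$, put $M(\phi)_{\xi,\xi'}=\langle\phi,e^{i\xi\cdot x+i\xi'\cdot x'}w\rangle$. Bessel's inequality gives $\|M(\phi)-M(v)\|_F\le\|\phi-v\|$. The matrix $M(\phi)$ is diagonal with entries $\hat U(\xi)$. By Lemma 1, $M(v)$ has rank at most $m(2Dn+1)$. Apply the Eckart–Young theorem, with $\Lambda$ indexing the diagonal entries of largest modulus. ∎

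## 4 Approximation Theory for Elliptic Equations

### 4.1 Upper bounds

We first record the periodic form of the bound in [4], with gradient descent replaced by Chebyshev iteration. For large $\kappa$, this lowers the factor $\kappa$ in the exponent to $\sqrt\kappa$.

**Proposition 2.** *For $\kappa>1$, $B\ge1$ and $0<\varepsilon<1$, put $k=\lceil\log(4/\varepsilon)/\vartheta\rceil$. Then*
$$W(d,\kappa,B,\varepsilon)\le\min\Big\{5\varepsilon^{-2}(6B)^{2k},\ \big(7\sqrt d\,B/\varepsilon\big)^d\Big\}.$$
*Both bounds are achieved by cosine networks.*

*Proof.* See Section A.1. ∎

### 4.2 Intuition: the Laplacian in sheared coordinates

Let $d=2n+2$, with coordinates $(z,y,t)$, where $z=(x,x')\in\mathbb R^{2n}$. For $0<\delta\le1/10$, define
$$\Psi(z):=\frac{\delta}{\sqrt n}\sum_{j=1}^n\cos(x_j+x_j'),\qquad T(z,y,t):=\big(z,\ y+\Psi(z),\ t+\delta\sin y\big).$$
The map $T$ is a single volume-preserving residual block. With $p=\nabla\Psi$ and $b=\delta\cos y$, the Laplacian pulled back by $T$ has coefficient matrix
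$$A:=(DT)^{-1}(DT)^{-\top}=\begin{pmatrix}I&-p&bp\\-p^\top&1+|p|^2&-b(1+|p|^2)\\ bp^\top&-b(1+|p|^2)&1+b^2(1+|p|^2)\end{pmatrix}. \tag{3}$$
Since $\|DT-I\|_{\rm op}\le\sqrt2\,\delta$, we have $\|A-I\|_{\rm op}\le4\delta$. By (3), each entry of $A-I$ has Barron norm $O(\delta)$ and frequencies $|\xi|\le4$. Only $O(d)$ entries are nonzero.

The coefficients see only $\nabla\Psi$, whose components are single neurons. The solution sees $\Psi$ itself. A wave $e^{i\omega y}$ acquires the phase $e^{i\omega\Psi}$, which branches into products of many features $e^{i(x_j+x'_j)}$. For $\omega\approx\sqrt k$, the $\binom nk$ products of $k$ features carry total mass $e^{-O_\delta(k)}$. The second shear lets the single source $\cos t$ excite every $\omega$.

### 4.3 One residual block: a depth separation

**Theorem 3.** *Let $u$ be the periodic solution of $-\nabla\cdot(A\nabla u)+u=\cos t$, with $A$ as in (3).*

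1. *If $1\le k\le n$ and $v\in\mathcal R_m$ satisfies $\|u-v\|\le\delta^{10k}$, then $m>\frac1{2d}\binom nk$.*
2. *For $\varepsilon\le1/2$, we have $W(u,\varepsilon)\le d^{C\log(1/\varepsilon)}$ with $C$ universal.*
3. *For every $\varepsilon>0$, some three-layer cosine network with hidden widths $d+1$ and $\lceil64\varepsilon^{-2}\rceil$ is within $\varepsilon$ of $u$ in $H^1$.*

*Proof.* See Section A.2. The Fourier coefficients that we need are time integrals of functions of constant sign, so the branching survives the resolvent. ∎

We refer to these parts as (i)–(iii). To obtain Theorem 1, take $k=\lfloor\log(1/\varepsilon)/(10\log(1/\delta))\rfloor$. Then $10\le k\le\sqrt d/10$, and (i) gives $m>d^{k/2}/(2d)\ge d^{k/4}$. This lower bound already holds for $L^2$ error.

**Remark 1 (The whole space).** In [4], the equation is posed on $\mathbb R^d$ with $f\in L^2(\mathbb R^d)$. To fit that setting, multiply $\cos t$ by $\prod_i\frac{\sin(X_i/\ell)}{X_i/\ell}$, where $X=(z,y,t)$. The new source is an average of cosines with frequencies at most $1+\sqrt d/\ell$. By (4) below and dominated convergence, the solution tends to $u$ in $H^1(Q_d)$ as $\ell\to\infty$. Hence (i) and (iii) persist for large $\ell$, with the accuracies changed by a factor of two. The norm $\|f\|_{H^{-1}(\mathbb R^d)}$ grows with $\ell$, and we make no sharpness claim when it is held fixed.

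### 4.4 General contrast: the exact exponent

**Theorem 4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $\kappa>1$, let $k_*$ be as in (2), and suppose that*
$$\varepsilon\le\min\{1/\kappa,\,1/C_0\},\qquad \min\{d,k_*\}\ge C_0,\qquad B\ge\varepsilon^{-8}.$$
*Then*
$$c_0\min\{d,k_*\}\log B\ \le\ \log W(d,\kappa,B,\varepsilon)\ \le\ C_0\min\{d,k_*\}\log B.$$
*The lower bound holds for an equation with $A=a(x)I$ and $c=1$. Its solution is within $\varepsilon$ in $H^1$ of a three-layer network with at most $dB^{1/7}$ cosine neurons followed by one arctangent neuron.*

*Proof.* See Section A.3. The hard instance uses the identity $(1+g^2)\nabla\arctan g=\nabla g$, where $g$ is a sum of about $\min\{d,k_*\}$ independent bounded features with flat spectra. ∎

**Corollary 1 (Curse of dimensionality at depth two).** *For large $d$, some equation in $\mathcal P(d,d^2,d^{16})$ has a solution that needs two-layer width $d^{\Omega(d)}$ for $H^1$ error $d^{-2}$. Three layers reach this error with $O(d^4)$ neurons.*

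*Proof.* For these parameters, $k_*\ge(d-1)\log d\ge d$. Apply Theorem 4. ∎

## 5 Outlook

The lower bounds use ridge functions only through the rank of $M(v)$. A product $\phi(x)\psi(x',y)$ contributes rank at most one. The same bounds therefore hold for the canonical tensor format, and for tensor trains with the variables in the stated order.

Two natural cases remain open.

**Question 1.** The instance in Theorem 4 uses frequencies polynomial in $B$. Can the exponent $\sqrt\kappa\log(1/\varepsilon)$ be attained with dimension-free frequencies, as in Theorem 3?

**Question 2.** What is the worst-case width when $\varepsilon$ is fixed and $\kappa\to\infty$?

## A Proofs

Throughout, $L=-\nabla\cdot A\nabla+c$.

### A.1 Upper bounds

*Proof of Proposition 2.* The operator $H=(1-\Delta)^{-1}L$ is self-adjoint on periodic $H^1$, with spectrum in $[1,\kappa]$. The equation reads $Hu=f_0$, where $f_0=(1-\Delta)^{-1}f$ and $\|f_0\|_{\mathcal B}\le B$. We have
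$$\widehat{Hv}(\xi)=\frac1{1+|\xi|^2}\sum_\eta\big(\xi^\top\hat A(\xi-\eta)\eta+\hat c(\xi-\eta)\big)\hat v(\eta).$$
Since $(1+|\xi|)^2\le2(1+|\xi|^2)$, this gives $\|Hv\|_{\mathcal B}\le4B\|v\|_{\mathcal B}$.

The degree-$k$ Chebyshev polynomial of $[1,\kappa]$, normalized at $0$, has the form $q(s)=\prod_{l=1}^k(1-s/s_l)$ with $s_l\in[1,\kappa]$. It satisfies $|q|\le2e^{-k\vartheta}$ on $[1,\kappa]$ [15, Section 6.11]. Define
$$u_0=0,\qquad u_l=u_{l-1}+(f_0-Hu_{l-1})/s_l.$$
Then $u-u_k=q(H)u$, so $\|u-u_k\|_{H^1}\le\varepsilon/2$. By induction, $\|u_l\|_{\mathcal B}\le(6B)^l$.

A cosine of frequency $\xi$ has $H^1$ norm at most $1+|\xi|$. Maurey's lemma therefore approximates $u_k$ within $\varepsilon/2$ using $\lceil4\varepsilon^{-2}(6B)^{2k}\rceil$ cosines. This proves the first bound.

For the second, note that $A$ and $c$ are $C^1$, with partial derivatives bounded by $B$. By difference quotients,
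$$L\partial_iu=\partial_if+\nabla\cdot(\partial_iA\,\nabla u)-(\partial_ic)u.$$
Hence $\|\partial_iu\|_{H^1}\le\|f\|+B\|u\|_{H^1}\le2B$. Discarding the frequencies with $|\xi|_\infty>D$ changes $u$ by at most $2\sqrt dB/D$ in $H^1$. Take $D=\lceil2\sqrt dB/\varepsilon\rceil$, which leaves at most $(2D+1)^d$ cosines. ∎

### A.2 The sheared Laplacian

We use the Jacobi–Anger expansion $e^{is\sin\phi}=\sum_{l\in\mathbb Z}J_l(s)e^{il\phi}$. The Bessel functions satisfy $J_{-l}(s)=J_l(-s)=(-1)^lJ_l(s)$. Their alternating series gives
$$\Big(1-\frac{s^2}4\Big)\frac{(s/2)^l}{l!}\le J_l(s)\le\frac{(s/2)^l}{l!}\qquad(0\le s\le1,\ l\ge0).$$

*Proof of Theorem 3.* **(Step 1: the solution).** The map $T$ is a diffeomorphism of the torus with $\det DT=1$. Changing variables in the Dirichlet form gives $\nabla\cdot(A\nabla(\tilde u\circ T))=(\Delta\tilde u)\circ T$.

Let $\tau$ be a standard exponential variable. Conditionally on $\tau$, let $Z=(Z_z,Z_y,Z_t)\sim\mathcal N(0,2\tau I)$. Since $(1-\Delta)^{-1}=\int_0^\infty e^{-\tau}e^{\tau\Delta}d\tau$,
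$$u(X)=\mathbb E\,f\big(T^{-1}(T(X)+Z)\big). \tag{4}$$
The last coordinate of $T^{-1}(z,y,t)$ is $t-\delta\sin(y-\Psi(z))$. With $f=\cos t$, the Jacobi–Anger expansion yields
$$u=\sum_{\omega\in\mathbb Z}J_\omega(\delta)\,\mathbb E\cos\Theta_\omega, \tag{5}$$
where
$$\Theta_\omega=\omega\big(y+Z_y+\Psi(z)-\Psi(z+Z_z)\big)-(t+\delta\sin y+Z_t).$$

**(Step 2: upper bounds).** Multiplying the equation by $2$ puts it in $\mathcal P(d,3,Cd)$. Part (ii) then follows from Proposition 2.

Write $s_j=x_j+x'_j$. For fixed $Z$, the phase $\Theta_\omega$ is an affine function of the $d+1$ features
$$y,\quad t,\quad\sin y,\quad\cos s_j,\quad\sin s_j\qquad(1\le j\le n).$$
We have $|\nabla\Theta_\omega|\le2(1+|\omega|)$, so $\|\cos\Theta_\omega\|_{H^1}\le3(1+|\omega|)$. Moreover $\sum_\omega3(1+|\omega|)|J_\omega(\delta)|\le4$.

By Maurey's lemma and (5), a combination of $\lceil64\varepsilon^{-2}\rceil$ functions $\cos\Theta_\omega$ is within $\varepsilon/2$ of $u$. Now replace the linear features $y$ and $t$ by $\sin(\eta y)/\eta$ and $\sin(\eta t)/\eta$. As $\eta\to0$, the resulting cosine network converges to this combination in $C^1(Q_d)$. This proves (iii).

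**(Step 3: averaging).** Fix $1\le k\le n$, and set $\omega=\lceil\sqrt k\rceil$ and $\alpha=\omega\delta/\sqrt n$. Then
$$\omega\le k,\qquad k\le\omega^2\le4k,\qquad\alpha\le1/5.$$
Let $w(y,t)=\exp(i(\omega y-t-\delta\sin y))$, and integrate (5) against $\bar w$. The $t$ integral removes every term $e^{-i\Theta_{\omega'}}$. The $y$ integral removes $e^{i\Theta_{\omega'}}$ for $\omega'\ne\omega$. By conditional independence given $\tau$, what remains is $U(x+x')$, where
$$U(s)=\frac{J_\omega(\delta)}2\int_0^\infty e^{-(2+\omega^2)\tau}\prod_{j=1}^nh_\tau(s_j)\,d\tau.$$
Here, with $\zeta\sim\mathcal N(0,\tau)$,
$$h_\tau(s)=\mathbb E\,e^{i\alpha(\cos s-\cos(s+2\zeta))}=\mathbb E\,e^{2i\alpha\sin\zeta\,\sin(s+\zeta)}.$$

**(Step 4: no cancellation).** By Jacobi–Anger, $\hat h_\tau(l)=\mathbb E[J_l(2\alpha\sin\zeta)e^{il\zeta}]$. Since $\zeta$ is symmetric,
$$\hat h_\tau(0)\ge1-\alpha^2,\qquad
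-i\,\hat h_\tau(1)=\mathbb E[J_1(2\alpha\sin\zeta)\sin\zeta]\ge\frac\alpha2\,\mathbb E\sin^2\zeta=\frac\alpha4(1-e^{-2\tau}).$$
Both quantities are positive for every $\tau>0$, and the second is at least $\alpha/5$ for $\tau\ge1$. Thus, for each $\xi\in\{0,1\}^n$ with exactly $k$ ones,
$$|\hat U(\xi)|\ge\frac{J_\omega(\delta)}2\cdot\frac{e^{-(2+\omega^2)}}{2+\omega^2}\cdot(1-\alpha^2)^n\cdot\Big(\frac\alpha5\Big)^k.$$
Use $\omega!\le e^{\omega^2/2}\le e^{2k}$, $2+\omega^2\le6k$ and $1-\alpha^2\ge e^{-2\alpha^2}$. The four factors are then at least
$$e^{-5k}\delta^k,\qquad e^{-8k},\qquad e^{-k},\qquad e^{-2k}\delta^k(k/n)^{k/2},$$
respectively. Since $\binom nk\ge(n/k)^k$,
$$|\hat U(\xi)|\ge e^{-16k}\delta^{2k}\binom nk^{-1/2}.$$

Suppose $m\le\binom nk/(2d)$, and apply Proposition 1 with $D=1$. The set $\Lambda$ contains at most half of these $\binom nk$ frequencies. Since $\delta\le1/10$,
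$$\|u-v\|\ge2^{-1/2}e^{-16k}\delta^{2k}>\delta^{10k}.$$
This proves (i). ∎

### A.3 The exact exponent

*Proof of Theorem 4.* Since $\vartheta\ge2/\sqrt\kappa$ and $\varepsilon\le1/\kappa$,
$$k_*\le\tfrac12\sqrt\kappa\log(1/\varepsilon)\le\varepsilon^{-1/2}\log(1/\varepsilon)\le1/\varepsilon. \tag{6}$$
The upper bound follows from Proposition 2. If $k_*\le d$, use its first estimate, with $k\le3k_*$. Otherwise use the second, noting that $d\le1/\varepsilon\le B$.

For the lower bound, fix
$$\beta=2^{-11},\qquad\kappa_0=(4/\beta)^2,\qquad c_1=1/(6\sqrt{\kappa_0}).$$
Let $n$ be the largest even integer with $n\le\min\{(d-1)/2,\,c_1k_*\}$. Let $N$ be the largest power of two with $N^7\le B$. By taking $C_0$ large, we may assume that $n$ and $1/\varepsilon$ exceed any given universal constant. In particular,
$$n\asymp\min\{d,k_*\},\qquad N\ge B^{1/8}\ge1/\varepsilon\ge n.$$

**(Step 1: the equation).** The Rudin–Shapiro signs [14] satisfy $|\sum_{l<N}\epsilon_le^{ils}|\le\sqrt{2N}$ for all $s$. Define
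$$P(s)=(2N)^{-1/2}\sum_{l=0}^{N-1}\epsilon_l\cos((2l+1)s).$$
Then $|P|\le1$, $\|P\|=1/2$, $\|P'\|\le N$ and $P(s+\pi)=-P(s)$. Also, $P$ has exactly $2N$ nonzero Fourier coefficients, each of modulus $(8N)^{-1/2}$.

Put
$$K=\begin{cases}\sqrt\kappa/4,&\kappa\ge\kappa_0,\\ \tfrac12e^{-\vartheta/2},&\kappa<\kappa_0,\end{cases}\qquad r=\max\{1,n/K\}.$$
In both cases $\frac32K\le\sqrt{\kappa-1}$; for the second, use $e^{-\vartheta/2}=\sqrt{\kappa-1}/(\sqrt\kappa+1)$. By (6), we have $r\le2\log(1/\varepsilon)$ in the first case and $r\le\sqrt{\kappa_0}\log(1/\varepsilon)\,\varepsilon^{-1/(2k_*)}$ in the second. Hence $r\le N$ in both.

Use coordinates $x,x'\in Q_n$ and $y\in Q_1$. The data and the test function $w$ below are constant in the remaining coordinates. With $\lambda=N^2$ and $S(s)=\sum_{j=1}^nP(s_j)$, define
$$g=\frac{\sin\lambda y+S(x+x')}r,\qquad A=(1+g^2)I,\qquad c=1,\qquad f=-\frac r{2\lambda}\Delta g.$$
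These data belong to $\mathcal P(d,\kappa,B)$:

- We have $|g|\le3n/(2r)\le\sqrt{\kappa-1}$.
- We have $\|f\|_{H^{-1}}^2\le(r/2\lambda)^2\|\nabla g\|^2\le(\lambda^2+2nN^2)/(4\lambda^2)\le1$.
- Each of the $n+1$ summands of $rg$ has Barron norm at most $2N^2$ and frequencies at most $\lambda$. So $\|g\|_{\mathcal B}\le3N^3/r$, which gives $\|A\|_{\mathcal B}\le1+9N^6\le B$ and $\|f\|_{\mathcal B}\le2N^5\le B$.

Let $u$ be the solution, and set $u_\circ=\frac r{2\lambda}\arctan g$. Then $Lu_\circ=f+u_\circ$, so
$$\|u-u_\circ\|_{H^1}\le\|u_\circ\|\le r/\lambda\le\varepsilon.$$
The function $u_\circ$ is the three-layer network in the statement.

**(Step 2: averaging).** We have $\partial_yu_\circ=\frac12\cos(\lambda y)/(1+g^2)$. Integrate this against
$$w(y)=\operatorname{sgn}(\cos\lambda y)\,(1-|\sin\lambda y|),$$
and substitute $b=\sin\lambda y$. The result is $U(x+x')$, where
$$U=\frac1{2\pi}\int_{-1}^1\frac{(1-|b|)\,db}{1+(b+S)^2/r^2}=\frac r{4\pi}\int_{\mathbb R}e^{-r|\tau|}F(\tau)\,e^{i\tau S}\,d\tau,\qquad F(\tau)=\Big(\frac{\sin(\tau/2)}{\tau/2}\Big)^2. \tag{7}$$
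In particular $\|U\|\le1/(2\pi)$. Note also that $F(\tau)\ge\max\{0,1-\tau^2/12\}$.

Let $v\in\mathcal R_m$ satisfy $\|u-v\|_{H^1}\le\varepsilon$, and let $D=\lceil e^{\beta n}N^2\rceil$. We claim that
$$m(2Dn+1)>N^{\beta n}. \tag{8}$$
Since $2Dn+1\le5e^{\beta n}N^3$, the claim gives $m\ge N^{\beta n/2}$, which is the desired lower bound.

Suppose that (8) fails. The derivative $\partial_yv$ agrees almost everywhere with a sum of $m$ ridge functions with locally bounded Borel profiles. It is within $2\varepsilon$ of $\partial_yu_\circ$ in $L^2$. Proposition 1 therefore supplies a set $\Lambda$ with $|\Lambda|\le N^{\beta n}$. Let $\Lambda'=\Lambda\cup\{|\xi|_\infty>D\}$. By Cauchy–Schwarz, every $\Phi$ with $\|\Phi\|=1$ satisfies
$$|\langle U,\Phi\rangle|\le2\varepsilon+\frac1{2\pi}\Big(\sum_{\xi\in\Lambda'}|\hat\Phi(\xi)|^2\Big)^{1/2}. \tag{9}$$
In each range of $\kappa$, we exhibit a $\Phi$ that violates (9).

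**(Step 3: bounded contrast).** Suppose $\kappa<\kappa_0$, so that $K\le1/2$ and $r=n/K$. Take $\Phi=\prod_j2P(s_j)$. Its nonzero coefficients have modulus $(2N)^{-n/2}$ and lie in $\{|\xi|_\infty\le D\}$. The right side of (9) is thus at most $2\varepsilon+N^{-n/4}\le3\varepsilon$.

Since $P(s+\pi)=-P(s)$, we have $\int2Pe^{i\tau P}=i\psi(\tau)$, where $\psi(\tau)=\int2P\sin(\tau P)$ is real. For $0\le\tau\le1$, we have $\psi(\tau)\ge\frac53\tau\|P\|^2\ge\tau/3$. As $n$ is even, $\psi^n\ge0$ everywhere. We may therefore restrict (7) to $\tau\in[K,2K]$:
$$|\langle U,\Phi\rangle|=\frac r{4\pi}\int e^{-r|\tau|}F\psi^n\,d\tau\ge\frac{0.9\,n}{4\pi}e^{-2n}\Big(\frac K3\Big)^n\ge e^{-n(\vartheta/2+4)}.$$
Since $\vartheta\ge2/\sqrt{\kappa_0}$,
$$n(\vartheta/2+4)\le3\sqrt{\kappa_0}\,n\vartheta\le\tfrac12\log(1/\varepsilon).$$
So $|\langle U,\Phi\rangle|\ge\sqrt\varepsilon>3\varepsilon$, a contradiction.

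**(Step 4: large contrast).** Suppose $\kappa\ge\kappa_0$. A constant loss per feature is now too expensive, so we test against $\Phi=e^{iS/4}$.

The function $\varphi(\tau)=\int e^{i\tau P}$ is real and at least $1-\tau^2/8$. Since $n$ is even, the integrand below is nonnegative. Restricting to $\frac14-\frac1{4\sqrt n}\le\tau\le\frac14$ gives
$$\langle U,\Phi\rangle=\frac r{4\pi}\int e^{-r|\tau|}F(\tau)\,\varphi(\tau-\tfrac14)^n\,d\tau\ge\frac{e^{-r/4}}{60\sqrt n}. \tag{10}$$

Next we show that the spectrum of $\Phi$ is spread out. We have $|\hat\Phi|^2=\mu^{\otimes n}$, where $\mu(l)=|\widehat{e^{iP/4}}(l)|^2$ is a probability measure on $\mathbb Z$. Call $l$ *light* if $\mu(l)\le N^{-1/2}$.

Fewer than $\sqrt N$ integers fail to be light, so at least $N$ of the frequencies of $P$ are light. None of these frequencies is zero. Since $\|e^{iP/4}-1-iP/4\|\le\|P^2\|/32\le1/64$,
$$\mu(\text{light})^{1/2}\ge\frac1{4\sqrt8}-\frac1{64}\ge\frac1{16}.$$
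Thus $\mu(\text{light})\ge8\beta$. We cover $\Lambda'$ by three sets.

- The frequencies with fewer than $4\beta n$ light coordinates have total mass at most $e^{-\beta n}$, by the Chernoff bound.
- Every other frequency has mass at most $N^{-2\beta n}$. Those in $\Lambda$ have total mass at most $N^{-\beta n}\le e^{-\beta n}$.
- Since $\sum_ll^2\mu(l)=\|P'\|^2/16\le N^2$, the set $\{|\xi|_\infty>D\}$ has mass at most $nN^2/D^2\le e^{-\beta n}$.

Hence $\mu^{\otimes n}(\Lambda')\le3e^{-\beta n}$. Combining (9) and (10),
$$\frac{e^{-r/4}}{60\sqrt n}\le2\varepsilon+e^{-\beta n/2}. \tag{11}$$

We bound the left side from below in two ways. By $r\le2\log(1/\varepsilon)$ and (6), it is at least
$$\frac{\varepsilon^{3/4}}{60\sqrt{\log(1/\varepsilon)}}>4\varepsilon.$$
By $r\le1+4n/\sqrt\kappa\le1+\beta n$, it is also at least
$$\frac{e^{-(1+\beta n)/4}}{60\sqrt n}>2e^{-\beta n/2}.$$
The average of these two bounds contradicts (11). This proves (8) and the theorem. ∎
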